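# Random functions in the 1-row Gomory–Johnson model: The volume of the minimal valid functions in the continuous and discontinuous case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a random symmetric piecewise linear function with breakpoints in $\frac1q\mathbb Z$ is minimal valid with probability $3^{-d}\exp((\kappa+o(1))\sqrt q)$. Here $d$ is the number of free parameters, and $\kappa$ is the value of an explicit variational problem. We also describe the values of a typical minimal valid function.

**AMS Subject Classification:** 90C10; 52A38; 60C05

## 1. Introduction

Suppose that the values of a piecewise linear function are drawn at random. How likely is it to generate a cutting plane that cannot be strengthened? In the 1-row model of Gomory and Johnson [4], the functions in question are the *minimal valid functions*. These are the $\mathbb Z$-periodic functions $\pi\colon\mathbb R\to\mathbb R_+$ with $\pi(0)=0$ and
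$$\pi(x)+\pi(f-x)=1\quad\text{(symmetry)},\qquad \pi(x)+\pi(y)\ge\pi(x+y)\quad\text{(subadditivity)}.$$

The software of Hong, Köppe and Zhou [5] contains a generator, `random_piecewise_function`, which produces continuous or discontinuous symmetric functions on a grid $\frac1q\mathbb Z$. It also contains a `minimality_test`. In the present paper we ask how often the output of the first passes the second, and what the successful functions look like. We idealize the generator by drawing the free values uniformly from $[0,1]$. The probability of success is then the volume of the polytope of minimal valid functions on the grid. In the continuous case, this is the polytope whose vertices are the nontrivial facets of Gomory's master cyclic group polyhedron.

This volume does not seem to have been studied. Basu et al. [2] consider a different one, the volume cut off by a single inequality. Basu, Hildebrand and Molinaro [3] describe the set of minimal functions from the viewpoint of approximation.

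A symmetric function whose free values all lie in $[\frac13,\frac23]$ is minimal, so the volume is at least $3^{-d}$. We prove that the polytope exceeds this cube by a factor $\exp((\kappa+o(1))\sqrt q)$. In the continuous case,
$$\kappa=\sup_\rho\ \int(\rho-\rho\log\rho-\mathbf 1_{s>0})\,ds-\frac16\iiint_{s_1+s_2+s_3<0}\rho(s_1)\rho(s_2)\rho(s_3)\,ds_1\,ds_2\,ds_3 .$$

The closest earlier work is that of Kozma, Meyerovitch, Peled and Samotij [8] on the polytope of $n$-point metrics of diameter at most $2$. That polytope is also slightly larger than a cube. They place its logarithmic volume between $(\frac16+o(1))n^{3/2}$ and $Cn^{3/2}$, which gives the order of the correction but not its constant. Our formula is of the Bethe type familiar from statistical physics. Jenssen, Perkins, Potukuchi and Simkin [6] proved a formula of this type for triangle-free random graphs, in the sparser part of the critical window. Our problem has no small parameter, and we rely on convexity, which also underlies Shcherbina and Tirozzi's solution of the Gardner problem [10].

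Our lower bound comes from a random sequential construction. We analyze it through birth times and a branching process, following Spencer [11]. For the upper bound we couple the construction to the uniform distribution by Knothe's triangular map [7]. The main point is that the construction supplies approximate Lagrange multipliers that certify its own optimality.

In section 2 we define the model and state the results. In section 3 we show that values far below $\frac13$ are rare. Sections 4 and 5 contain the construction and the proof of its optimality. We end with the shape of a typical minimal function (section 6).

## 2. Random continuous and discontinuous piecewise linear functions

Let $G=\frac1q\mathbb Z/\mathbb Z$ and $f\in G\setminus\{0\}$. All asymptotic statements refer to $q\to\infty$ and are uniform in $f$.

**In the continuous case**, put $\Sigma=\{0\}$ and $T=\{(0,0,0)\}$. **In the discontinuous case**, put $\Sigma=\{-,0,+\}$, and let $T$ consist of $(0,0,0)$ and the twelve vectors in $\Sigma^3$ that contain both $+$ and $-$.

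A *node* is a pair $v=(x,\varepsilon)\in G\times\Sigma$, with *site* $x$ and *type* $\varepsilon$. We write $\pi(v)$ for $\pi(x^-)$, $\pi(x)$ or $\pi(x^+)$, according to the type. These numbers determine $\pi$ by interpolation. The *mirror* of $v$ is $\bar v=(f-x,-\varepsilon)$, and symmetry says that $\pi(v)+\pi(\bar v)=1$.

A *triple* is a multiset of three nodes whose sites sum to $f$ and whose types form a vector in $T$. A symmetric function with $\pi(0)=0$ is minimal if and only if
$$\pi(u)+\pi(v)+\pi(w)\ge1\quad\text{for every triple }\{u,v,w\}.\tag{1}$$
This is the test of [5, section 5]: the elements of $T$ correspond to a vertex of the complex $\Delta\mathcal P$ and the twelve cones around it. Nonnegativity follows from subadditivity and boundedness.

The values at $(0,0)$, at $(f,0)$, and at the nodes $(x,0)$ with $2x=f$ are fixed. The other nodes are *free*. They form a set $X$ consisting of
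$$d=\tfrac12\bigl(|\Sigma|q-2-\#\{x\in G:2x=f\}\bigr)$$
mirror pairs. A *random symmetric function* is obtained by drawing one value in each pair, independently and uniformly from $[0,1]$.

A *profile* is a family $\rho=(\rho_\varepsilon)_{\varepsilon\in\Sigma}$ of measurable functions $\mathbb R\to[0,1]$ that equal $0$ near $-\infty$ and $1$ near $+\infty$. Put
$$\psi(r)=r-r\log r,\qquad S(g)=\int\bigl(\psi(g(s))-\mathbf 1_{s>0}\bigr)\,ds,$$
$$F(\rho)=\sum_{\varepsilon\in\Sigma}S(\rho_\varepsilon)-\frac16\sum_{(\varepsilon_1,\varepsilon_2,\varepsilon_3)\in T}\ \iiint_{s_1+s_2+s_3<0}\ \prod_{i=1}^3\rho_{\varepsilon_i}(s_i)\,ds_i,\qquad \kappa=\sup_\rho F(\rho).$$
The function $\psi$ is concave on $[0,\infty)$, and $\psi(r)\le\min(1,2\sqrt r)$.

**Theorem 2.1.** *In both cases $0<\kappa<\infty$, and a random symmetric function is minimal valid with probability*
$$3^{-d}\exp\bigl((\kappa+o(1))\sqrt q\bigr).$$

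**Theorem 2.2.** *Let $\pi$ be a random symmetric function conditioned to be minimal valid.*

1. *If $\omega(q)\to\infty$, then with probability tending to $1$ all free values lie within $\omega(q)q^{-1/4}$ of $[\frac13,\frac23]$.*
2. *Their empirical distribution converges in probability to the uniform distribution on $[\frac13,\frac23]$.*
3. *For each $\eta>0$ there is $c>0$ such that, for large $q$, the number of free values below $\frac13$ lies between $c\sqrt q$ and $\sqrt q/c$ with probability at least $1-\eta$.*

**Example 2.3.** The profile $\rho_\varepsilon=\mathbf 1_{s>-h}$ has $F(\rho)=|\Sigma|h-\frac34|T|h^3$ for $h>0$, so $\kappa>0$. Truncations of the normal distribution function with standard deviation $h$ give, in the limit, $(0.9031\ldots)|\Sigma|h-(0.1151\ldots)|T|h^3$. Numerically, this yields $\kappa>0.97$ in the continuous case and $\kappa>1.40$ in the discontinuous case. These numerical values are not used below.

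For the proofs we change coordinates. Put
$$L=\sqrt q,\qquad t(v)=L(3\pi(v)-1).$$
Then $t(v)+t(\bar v)=L$, and (1) becomes $t(u)+t(v)+t(w)\ge0$. Let $P\subset\mathbb R^d$ be the resulting polytope, and put
$$P_M=\{t\in P: t(v)\ge-M\text{ for all }v\in X\},\qquad Z(E)=L^{-d}\operatorname{vol}E.$$
We have $P=P_L$, and the probability in Theorem 2.1 is $3^{-d}Z(P)$.

Suppose that $t\ge-M$ on $X$, where $M\le L/10$. Then some triples hold automatically. One that contains a node and its mirror has sum at least $L-L=0$, and this covers all triples containing $(0,0)$. Any other triple with a fixed node has sum at least $L/2-2M$. **From now on, a triple consists of free nodes, no two of which are mirrors.** Such a triple holds automatically if one of its nodes has value at least $2M$.

We use two standard consequences of the Brunn–Minkowski inequality. The function $M\mapsto\log\operatorname{vol}P_M$ is concave, and marginals of the uniform distribution on a convex body have log-concave densities.

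## 3. Thresholds of a random minimal function

In this section $q$ is large, and $c,C$ denote positive absolute constants that may change from line to line.

**Proposition 3.1.** *We have $\operatorname{vol}P_{L/10}/\operatorname{vol}P\to1$. For every sufficiently large constant $K$, there is a convex set $\Gamma_K\subseteq P_{L/10}$ of relative volume at least $1-C/K\ge\frac12$ with the following property. If $t$ is uniform on $\Gamma_K$, then the density of each $t(v)$, $v\in X$, at $-s\le0$ is at most*
$$C_KL^{-1}(1+s)^{-3}.\tag{2}$$

Before proving the proposition, we establish two lemmas. Let $t$ be uniform on $P_{L/10}$. Given the other coordinates, $t(v)$ is uniform on an interval $[B_v,L-B_{\bar v}]$. We call $B_v$ the *threshold* of $v$. It is a convex function of $t$ with values in $[-L/10,L/5]$, so the interval has length $\ell_v\in[0.6L,1.2L]$. Put
$$\beta_\varepsilon=\frac1q\sum_{v\in X\text{ of type }\varepsilon}B_v.$$

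**Lemma 3.2.** $\sum_\varepsilon\mathbb E\beta_\varepsilon\le0$.

*Proof.* The polytope is defined by inequalities $\lambda(t)\ge0$. Here $\lambda$ is either the sum over a triple, which has $k_\lambda=3$ nodes, or $t(v)+L/10$, which has $k_\lambda=1$. Their bounding hyperplanes are distinct. Hence, for fixed $q$ and $\delta\to0$, the probability that two different forms are both $O(\delta)$ is $O(\delta^2)$. Let
$$\sigma_\lambda=\lim_{\delta\downarrow0}\mathbb P(\lambda(t)\le\delta)/\delta.$$

Let $o$ be the point with all coordinates $L/2$. The inequalities $\lambda(t)\ge\delta\lambda(o)$ describe a copy of the polytope scaled by $1-\delta$. Therefore $\sum_\lambda\sigma_\lambda\lambda(o)=d$.

The event $t(v)-B_v\le\delta$ has probability $\delta\,\mathbb E(1/\ell_v)$. It occurs if and only if some form that contains $v$, with multiplicity $k$ say, is at most $k\delta$. Since $\lambda(o)\ge k_\lambda L/2$, we obtain
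$$\sum_{v\in X}\mathbb E(1/\ell_v)=\sum_\lambda k_\lambda\sigma_\lambda\le 2d/L.$$
By Jensen's inequality, the average of $\mathbb E\ell_v$ is at least $L$. This is the claim. ∎

**Lemma 3.3.** *Let $v=(x,\varepsilon_1)\in X$ and $(\varepsilon_1,\varepsilon_2,\varepsilon_3)\in T$. If $x=0$, assume that $\varepsilon_2\ne-\varepsilon_3$. Then for every $s\le\infty$,*
$$\mathbb E\int_{B_v\le r\le s}(-r-\beta_{\varepsilon_2}-\beta_{\varepsilon_3}-1)_+\,dr\le C\,\mathbb P(B_v\le s).\tag{3}$$

*Proof.* For $y\in G$, put $u=(y,\varepsilon_2)$ and $w=(f-x-y,\varepsilon_3)$. For all but $O(1)$ values of $y$, the nodes $u,v,w$ form a triple with three distinct sites. Fix such a $y$. Let $D$ be the union of the at most nine free mirror pairs that meet these sites, and condition on the values outside $D$.

Let $B_v^\circ\le B_v$ be the lower bound on $t(v)$ imposed by $t(v)\ge -L/10$ and by the triples whose nodes other than $v$ lie outside $D$. Define $B_u^\circ$ and $B_w^\circ$ in the same way. Choose values at $u,v,w$ that respect these bounds and have sum in $[0,\delta]$, with $\delta$ small. Give the other pairs in $D$ values in $[0.4L,0.6L]$.

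We claim that the resulting point lies in $P_{L/10}$. Every node of $D\setminus\{u,v,w\}$ has value at least $0.4L$, so the triples containing such a node hold. Any remaining triple that contains two of $u,v,w$ is $\{u,v,w\}$ itself. Those containing just one of them hold by the bounds $B^\circ$. This proves the claim.

Every coordinate ranges over an interval of length at most $1.2L$. Hence
$$\mathbb P\bigl(t(u)+t(v)+t(w)\le\delta,\ t(v)\le s\bigr)\ge\frac{c\,\delta}{L^3}\,\mathbb E\int_{B_v\le r\le s}(-r-B_u-B_w)_+\,dr,$$
where we have decreased the integral by replacing $B^\circ$ with $B$.

Each event on the left is contained in $\{t(v)-B_v\le\delta,\ B_v\le s\}$, which has probability at most $\delta\,\mathbb P(B_v\le s)/(0.6L)$. The events for different triples overlap in probability $O(\delta^2)$, and a triple arises from at most two values of $y$. Sum over $y$, divide by $\delta$, and let $\delta\to0$. The average of $B_u+B_w$ over $y$ is $\beta_{\varepsilon_2}+\beta_{\varepsilon_3}+O(L/q)$. Now (3) follows from Jensen's inequality and $q=L^2$. ∎

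*Proof of Proposition 3.1.* With $s=\infty$, inequality (3) gives $\mathbb E(B_v+\beta_{\varepsilon_2}+\beta_{\varepsilon_3})_-\le C$. Averaging over the nodes of type $\varepsilon_1$, of which the excluded ones contribute $O(L/q)$, we get
$$\mathbb E(\beta_{\varepsilon_1}+\beta_{\varepsilon_2}+\beta_{\varepsilon_3})_-\le C\quad\text{for all }(\varepsilon_1,\varepsilon_2,\varepsilon_3)\in T.$$
Apply this to $3\beta_0$, $2\beta_++\beta_-$ and $\beta_++2\beta_-$, or only to $3\beta_0$ in the continuous case. By Lemma 3.2, their sum has nonpositive expectation. Thus each of them is bounded in $L^1$, and $\mathbb E|\beta_\varepsilon|\le C$ for all $\varepsilon$. Every $v\in X$ admits a vector in $T$ to which Lemma 3.3 applies, so $\mathbb E(B_v)_-\le C$ as well.

Let $\Gamma_K=\{t\in P_{L/10}:\max_\varepsilon\beta_\varepsilon\le K\}$. This set is convex and has probability at least $1-C/K$. For $s\ge4K+2$, apply (3) at $-s$ and keep only $r\in[-2s,-s]$. We obtain
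$$\mathbb P(B_v\le-2s,\ \Gamma_K)\le Cs^{-2}\,\mathbb P(B_v\le-s)\le Cs^{-3}.$$

Moving $t(v)$ into $[0.4L,0.6L]$ increases no threshold, so it preserves membership in $\Gamma_K$. This interval has conditional probability at least $\frac16$. Therefore the density of $t(v)$ at $-s$ on the event $\Gamma_K$ is at most $\frac{6}{0.6L}\mathbb P(B_v\le-s,\ \Gamma_K)$. This proves (2).

By (2) and a union bound,
$$\mathbb P\Bigl(\min_{v\in X} t(v)<-m\ \Big|\ \Gamma_K\Bigr)=O_K(L/m^2).\tag{4}$$
Taking $m=L/20$ and then letting $K\to\infty$ shows that $\operatorname{vol}P_{L/20}/\operatorname{vol}P_{L/10}\to1$. By log-concavity in $M$,
$$\frac{\operatorname{vol}P_L}{\operatorname{vol}P_{L/10}}\le\Bigl(\frac{\operatorname{vol}P_{L/10}}{\operatorname{vol}P_{L/20}}\Bigr)^{18}\to1.\qquad∎$$

## 4. A sequential construction of minimal functions

Fix $M>0$. In this section and the next, implied constants may depend on $M$. A profile has *width $M$* if each $\rho_\varepsilon$ is $0$ on $(-\infty,-M)$ and $1$ on $[2M,\infty)$. Let $\kappa_M$ be the supremum of $F$ over these profiles, so that $\kappa_M\uparrow\kappa$ as $M\to\infty$. For such a profile, put
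$$U_\varepsilon(s)=\frac12\sum_{(\varepsilon,\varepsilon_2,\varepsilon_3)\in T}\ \iint_{s+s_2+s_3<0}\rho_{\varepsilon_2}(s_2)\rho_{\varepsilon_3}(s_3)\,ds_2\,ds_3.$$
This function vanishes for $s\ge2M$, and
$$-U_\varepsilon'(s)=\frac12\sum_{(\varepsilon,\varepsilon_2,\varepsilon_3)\in T}(\rho_{\varepsilon_2}*\rho_{\varepsilon_3})(-s).\tag{5}$$

**Lemma 4.1.** *There is a profile of width $M$ with $F(\rho)=\kappa_M$ and*
$$\rho_\varepsilon(s)=e^{-U_\varepsilon(s)}\quad\text{for }s\ge-M.\tag{6}$$

*Proof.* The profiles of width $M$ form a weakly compact convex subset of $L^2[-M,2M]^\Sigma$. On this set $S$ is concave and norm continuous, hence weakly upper semicontinuous. The cubic term involves only values on $[-M,2M]$. It is weakly continuous, because tensor products of weakly convergent sequences converge weakly. So a maximizer $\rho$ exists.

Let $\tilde\rho_\varepsilon=\mathbf 1_{s\ge-M}e^{-U_\varepsilon}$. By concavity of $S$, the derivative of $F$ at $\rho$ toward $\tilde\rho$ is at least
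$$\sum_\varepsilon\int_{-M}^{2M}\bigl[(\psi(\tilde\rho_\varepsilon)-\tilde\rho_\varepsilon U_\varepsilon)-(\psi(\rho_\varepsilon)-\rho_\varepsilon U_\varepsilon)\bigr]\,ds.$$
The unique maximizer of $\psi(r)-rU$ is $r=e^{-U}$. Hence $\rho=\tilde\rho$ almost everywhere. ∎

Equation (6) is a three-body relative of the Mézard–Parisi equation [9]. We fix a profile as in the lemma.

### 4.1. The construction

Put $A=3M$. Give the free mirror pairs independent uniform *times* $\tau_v=\tau_{\bar v}\in[0,1]$ and independent uniform *labels* $a_v=L-a_{\bar v}\in[0,L]$. Call $v$ *active* if $a_v\le A$. We define values $t^*(v)$ in order of time.

When a node $v$ of type $\varepsilon$ is reached, consider the triples containing $v$ whose other nodes are all earlier. Let $b_v\in[-M,2M]$ be the least value $\ge-M$ at $v$ that satisfies them. Define $g_v\colon\mathbb R\to[0,1]$ and $R_v\colon[0,A]\to[b_v,\infty)$ by
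$$g_v(s)=\mathbf 1_{s\ge b_v}\,e^{-(1-\tau_v^2)U_\varepsilon(s)},\qquad\int_{b_v}^{R_v(a)}g_v(s)\,ds=a.$$
Then
$$R_v(0)=b_v,\qquad 2M\le R_v(A)\le5M,\qquad A-R_v(A)=\int(g_v-\mathbf 1_{s>0})\,ds.\tag{7}$$
Set $t^*(v)=R_v(a_v)$ if $v$ is active, and $t^*(v)=L-R_{\bar v}(a_{\bar v})$ if $\bar v$ is active. For $A<a_v<L-A$, interpolate linearly.

For large $q$, inactive nodes receive values at least $2M$, so they influence no $b_w$. Every node satisfies $t^*(v)\ge b_v$, so $t^*\in P_M$.

### 4.2. Its local limit

**Lemma 4.2.** *Fix $k$. Take $k$ free nodes, called roots, in distinct mirror pairs and at distinct nonzero sites. Condition on their times and on their labels, with all of these labels below $L-A$. For a root $v$, define $b_v^\circ$ like $b_v$, but disregarding triples that consist only of roots. Then the joint law of the $b_v^\circ$ is within $o(1)$ in total variation of the product of the laws on $[-M,2M]$ given by*
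$$\mathbb P(b\le s)=e^{-\tau_v^2U_\varepsilon(s)},\qquad \varepsilon\text{ the type of }v.\tag{8}$$
*The estimate is uniform in the roots and the conditioning.*

*Proof.* Let $H$ be the hypergraph of triples all of whose nodes are roots or active, with the triples consisting only of roots removed. We compare its neighborhood of fixed radius $r$ around the roots with a branching process. In that process, for each $(\varepsilon,\varepsilon_2,\varepsilon_3)\in T$, a node of type $\varepsilon$ has a Poisson$(A^2/2)$ number of pairs of children of types $\varepsilon_2,\varepsilon_3$.

Fix a possible outcome of the first $r$ generations, with $m$ triples. It can be placed in $G\times\Sigma$ in $q^m$ ways, by choosing the site of one child in each triple. Call a placement *generic* if its nodes are free, lie in distinct pairs and at distinct nonzero sites, and span no further triple containing a non-root.

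All but $O(q^{m-1})$ placements are generic. Indeed, a failure is a linear equation among at most three sites. Consider a deepest node in this equation. The site chosen for its sibling pair has a nonzero coefficient of absolute value at most $3$, unless the equation involves the sum of the two siblings. In that case the equation says that their parent has site $0$, or shares its site with another node. These two failures are excluded by hypothesis or have already been counted.

The non-roots of a generic placement are all active with probability $(A/L)^{2m}=A^{2m}q^{-m}$. Condition on this event. A further triple meeting the placement and using just one new node is present with probability $O(1/L)$. There are $O(q)$ possible further triples with two new nodes. Each has probability $A^2/q$ and is independent of the family of all but $O(1)$ of the others. Any two have joint probability $O(L^{-3})$.

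By [1], the number of such events that occur is Poisson up to an error of order $\sum(\mathbb P(E)\mathbb P(E')+\mathbf 1_{E\neq E'}\mathbb P(E\cap E'))$, summed over dependent pairs. This error is $O(1/L)$. Thus the probability that there is no further triple at depth less than $r$ tends to its value in the branching process. Summing over generic placements and dividing by the number of automorphisms, we recover the probability of the given outcome. These limiting probabilities sum to $1$, so the neighborhood converges in total variation.

Given $H$, the times and labels of its non-roots are independent and uniform on $[0,1]\times[0,A]$. The numbers $b_v^\circ$ are computed recursively along paths with decreasing times. In the branching process, the expected number of such paths of length $r$ is at most $O(1)^r/r!$. So the recursion terminates almost surely, and it suffices to identify its law there.

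Suppose that the thresholds of the children of a node have the laws (8). By (6), the value of a child of type $\varepsilon'$ and time $\tau'$ then has density
$$A^{-1}e^{-\tau'^2U_{\varepsilon'}(s)}e^{-(1-\tau'^2)U_{\varepsilon'}(s)}=A^{-1}\rho_{\varepsilon'}(s)\quad\text{on }[-M,2M].\tag{9}$$
For a parent of type $\varepsilon$ and time $\tau$, and for $s\ge-M$, the number of earlier pairs of children with sum below $-s$ is therefore Poisson with mean $\tau^2U_\varepsilon(s)$. Hence the parent has the law (8) too. Assign independent thresholds with the laws (8) at depth $r$, and let $r\to\infty$. This proves the lemma. ∎

**Proposition 4.3.** *We have*
$$\sum_{v\in X}\mathbb E\,S(g_v)=(\kappa_M+o(1))\,q,\tag{10}$$
*and $\log Z(P)\ge(\kappa_M+o(1))L$.*

*Proof.* Apply Lemma 4.2 with one root. For all but $O(1)$ nodes $v$ of type $\varepsilon$, the bounded quantity $S(g_v)$ has expectation tending to
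$$\int_0^1\!\!\int\Bigl(\rho_\varepsilon\bigl(1+(1-\tau^2)U_\varepsilon\bigr)-\mathbf 1_{s>0}\Bigr)\,ds\,d\tau=S(\rho_\varepsilon)-\frac13\int\rho_\varepsilon U_\varepsilon\,ds.$$
The sum over $\varepsilon$ is $F(\rho)$, which proves (10).

Given the times and the earlier values, the differential entropy of $t^*(v)$ is
$$\log L+\frac1L\int_0^L\log\frac{\partial t^*(v)}{\partial a_v}\,da_v .$$
The two end intervals contribute $-\int g_v\log g_v-\int g_{\bar v}\log g_{\bar v}$ to the integral. The middle interval contributes $2A-R_v(A)-R_{\bar v}(A)+O(1/L)$. By (7), the total is $S(g_v)+S(g_{\bar v})+O(1/L)$. For fixed times, the entropy of $t^*$ is at most $\log\operatorname{vol}P$. The chain rule and (10) finish the proof. ∎

## 5. Optimality of the construction

We now define the multipliers. If $b_w>-M$, choose a triple that determines $b_w$, and say that it *supports* $w$. Its nodes other than $w$ are active and earlier than $w$. Put $\alpha_w=g_w(b_w)\in(0,1]$. For an active node $v$ of type $\varepsilon$, let
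$$W_v=\sum_w\alpha_w,\qquad m_v=-(1-\tau_v^2)\,U_\varepsilon'(t^*(v)),$$
where the sum is over the nodes $w\ne v$ whose supporting triple has three distinct nodes and contains $v$.

**Lemma 5.1.** $\displaystyle\mathbb E\sum_{v\text{ active}}|W_v-Lm_v|=o(q)$.

*Proof.* Condition on $v=(x,\varepsilon)$ being active, an event of probability $A/L$. Since $W_v$ is at most $|T|$ times the number of active nodes, each $v$ contributes $O(1)$ to the expectation. We may therefore assume that $x\ne0$ and $3x\ne f$. We show that $W_v/L-m_v\to0$ in mean square, uniformly in $v$.

Fix $(\varepsilon,\varepsilon_2,\varepsilon_3)\in T$. For $y\in G$, put $u=(y,\varepsilon_2)$ and $w=(f-x-y,\varepsilon_3)$. Let $I_y=\alpha_w$ if $u,v,w$ are distinct and form the triple supporting $w$, and let $I_y=0$ otherwise. Let $\chi_y$ indicate that $u$ is an active node other than $v$, so that $0\le I_y\le\chi_y$. Put
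$$m=\tfrac12(1-\tau_v^2)(\rho_{\varepsilon_2}*\rho_{\varepsilon_3})(-t^*(v)),\qquad J_y=I_y-\chi_y\,m/A.$$
Summed over the choices of $(\varepsilon_2,\varepsilon_3)$, the quantities $\sum_yI_y$ give $W_v$, and by (5) the quantities $m$ give $m_v$. Also $L^{-1}\sum_y\chi_y\to A$ in mean square. So it suffices to prove that
$$\sum_{y,y'}\mathbb E\,J_yJ_{y'}=o(q).\tag{11}$$

Each term is $O(1/L)$, so $O(q)$ terms may be discarded. By the genericity count in Lemma 4.2, we may assume that $v,u,w,u',w'$ are admissible roots and span only the triples $\{u,v,w\}$ and $\{u',v,w'\}$. The product $J_yJ_{y'}$ vanishes unless $u$ and $u'$ are active, which has probability $A^2/q$. Condition on this event.

With probability $1-o(1)$, the labels of $w$ and $w'$ lie in $(A,L-A)$. Then $b=b^\circ$ at $v,u,u'$. Moreover, apart from ties, $\{u,v,w\}$ supports $w$ exactly when $w$ is its latest node and $-t^*(u)-t^*(v)>b_w^\circ$.

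Under the product law of Lemma 4.2, ties have probability zero, and $I_y$ and $I_{y'}$ are independent given the time, label and threshold of $v$. Write $r=-t^*(v)-s$. By (6), (8) and (9), their conditional mean is
$$\int_{\tau_v}^1\tau\int_{\{s\,:\,r>-M\}}\frac{\rho_{\varepsilon_2}(s)}A\,e^{-\tau^2U_{\varepsilon_3}(r)}\,e^{-(1-\tau^2)U_{\varepsilon_3}(r)}\,ds\,d\tau=\frac mA.$$
Here $\tau$ is the time of $w$, the factor $\tau$ is the probability that $u$ is earlier, and $s$ is the value of $u$. Thus $\mathbb E\,J_yJ_{y'}=o(1/q)$, and (11) follows. ∎

**Proposition 5.2.** *There is an absolute constant $C$ such that*
$$\log Z(P)\le\bigl(\kappa_M+CM^{-1/2}+o(1)\bigr)L.$$

*Proof.* Fix an absolute constant $K$ as in Proposition 3.1, and put $\Gamma=\Gamma_K$. It suffices to bound $\log Z(\Gamma)$.

*The coupling.* We generate a uniform point $t\in\Gamma$ from the same times and labels as $t^*$. In order of time, set $t(v)=Q_v(a_v)$, where $Q_v(a)$ is the $(a/L)$-quantile of the conditional law of $t(v)$ given the earlier coordinates. These laws are log-concave with bounded support, so $Q_v$ is continuous on $[0,L]$ and continuously differentiable in the interior. Also $Q_{\bar v}(a)=L-Q_v(L-a)$. By the chain rule for entropy,
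$$L\log Z(\Gamma)=\sum_{\{v,\bar v\}}\mathbb E\int_0^L\log Q_v'(a)\,da.\tag{12}$$

Let $p_v$ be $L$ times the conditional density, and put
$$\theta_v=\int_{\{Q_v<-M\}}(1+\log Q_v')\,da=\int_{-\infty}^{-M}\psi(p_v(s))\,ds.$$
By $\psi(r)\le2\sqrt r$, Jensen's inequality and (2), we have $\mathbb E\theta_v\le CM^{-1/2}$.

*Linearizing the entropy.* Let $\mu_v$ be the probability measure on $[0,A]$ with distribution function $g_v\circ R_v$. Since $R_v'=1/(g_v\circ R_v)$, for $v$ of type $\varepsilon$ we have
$$\mu_v=\alpha_v\delta_0-(1-\tau_v^2)\,U_\varepsilon'(R_v(a))\,da.\tag{13}$$
Define $\varphi\colon[0,L]\to(0,1]$ to be $g_v(R_v(a))$ on $[0,A]$, to be $g_{\bar v}(R_{\bar v}(L-a))$ on $[L-A,L]$, and to be $1$ in between. Let $\hat Q_v$ be $Q_v$ clipped to $[-M,L+M]$.

Where no clipping occurs, $\log z\le z-1$ gives
$$\log Q_v'\le\varphi\,\hat Q_v'-1-\log\varphi.$$
Where clipping occurs, the same holds after adding $1+\log Q_v'$ to the right side. Integration by parts gives
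$$\int_0^L\varphi\,\hat Q_v'\,da=L-\int\hat Q_v\,d\mu_v-\int\hat Q_{\bar v}\,d\mu_{\bar v}.$$
Moreover, $\int R_v\,d\mu_v=-\int(g_v-\mathbf 1_{s>0})\,ds$, so
$$-\int_0^A\log\varphi\,da=-\int g_v\log g_v\,ds=S(g_v)+\int R_v\,d\mu_v.$$

Put $h_v=\min(\hat Q_v,2M)-R_v$ on $[0,A]$. Then $|h_v|\le6M$ and $h_v\le\hat Q_v-R_v$. Substituting in (12), we obtain
$$L\log Z(\Gamma)\le\sum_{v\in X}\mathbb E\Bigl[S(g_v)+\theta_v-\int h_v\,d\mu_v\Bigr].$$
In view of (10), it remains to prove that
$$\sum_{v\in X}\mathbb E\int h_v\,d\mu_v\ge-o(q).\tag{14}$$

*Using subadditivity.* If $b_w=-M$, then $h_w(0)\ge0$. Suppose next that $w$ is supported by a triple of distinct nodes $u,v,w$. Since $u$ and $v$ are earlier than $w$ and $\Gamma\subseteq P$,
$$Q_u(a_u)+Q_v(a_v)+Q_w(0)\ge0,\qquad R_u(a_u)+R_v(a_v)+R_w(0)=0.$$
Clipping three numbers to $[-M,2M]$ preserves nonnegativity of their sum. Hence
$$h_u(a_u)+h_v(a_v)+h_w(0)\ge0.$$
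Finally, the expected number of nodes supported by a triple with a repeated node is $O(L)$, because there are $O(q)$ such triples and all but $O(1)$ of them require an active node. Multiplying by $\alpha_w$ and summing, we find that the atoms in (13) contribute
$$\mathbb E\sum_w\alpha_wh_w(0)\ge-\mathbb E\sum_{v\text{ active}}W_v\,h_v(a_v)-O(L).$$

The functions $h_v$ and $R_v$ depend only on the times and the earlier labels, which are independent of $a_v$. So the absolutely continuous parts in (13) contribute exactly
$$\mathbb E\sum_{v\text{ active}}Lm_v\,h_v(a_v).$$
Adding the two contributions and using $|h_v|\le 6M$ and Lemma 5.1 proves (14). ∎

*Proof of Theorem 2.1.* By Propositions 4.3 and 5.2, for every $M>0$,
$$\kappa_M\le\liminf\frac{\log Z(P)}L\le\limsup\frac{\log Z(P)}L\le\kappa_M+CM^{-1/2}.$$
Comparing the lower bound for arbitrary $M$ with the upper bound for $M=1$ shows that $\kappa<\infty$. Now let $M\to\infty$. Positivity of $\kappa$ was shown in Example 2.3. ∎

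## 6. The shape of a random minimal function

*Proof of Theorem 2.2.* By Proposition 3.1, the set $\Gamma_K$ carries all but a fraction $C/K+o(1)$ of the volume of $P$. Part 1 follows from (4) with $m=\omega(q)q^{1/4}$, together with symmetry.

For part 2, by part 1 we may restrict to the box $[-q^{1/3},L+q^{1/3}]^d$. Its volume is at most $e^{o(q)}\operatorname{vol}P$. The coordinates of a uniform point of the box are independent. By Hoeffding's inequality, any fixed deviation of their rescaled empirical distribution from the uniform one has probability $e^{-\Omega(q)}$. This proves part 2.

For part 3, let $N$ count the free nodes with $t(v)<0$, and fix $K$ so that $\Gamma_K$ has probability at least $1-\eta/3$. By (2), $\mathbb E(N\mid\Gamma_K)=O_K(L)$. Markov's inequality gives the upper bound on $N$, with a further exceptional probability of at most $\eta/3$.

Suppose now that $E=\{t\in\Gamma_K:N<cL\}$ has probability at least $\eta/3$. For $t$ uniform on $E$, let $p_v$ be $L$ times the density of $t(v)$, and let $\bar p$ be the average of the $p_v$ over $X$. Then
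$$\int_{-\infty}^0\bar p\,ds\le2c,\qquad \bar p(-s)=O_{K,\eta}\bigl((1+s)^{-3}\bigr).$$
The entropy of $t(v)$ equals $\log L+L^{-1}\bigl(\int\psi(p_v)\,ds-L\bigr)$. Use $\psi\le1$ on $[0,L]$ and $\psi(r)\le 2\sqrt r$ outside it. Subadditivity of entropy, Jensen's inequality and the Cauchy–Schwarz inequality give, for every $m>0$,
$$\frac{\log Z(E)}L\le6\int_{-\infty}^0\sqrt{\bar p}\,ds\le6\sqrt{2cm}+O_{K,\eta}(m^{-1/2}).$$
For large $m$ and then small $c$, the right side is below $\kappa/2$. By Theorem 2.1 the left side is $\kappa+o(1)$, a contradiction for large $q$. ∎

Two finer questions remain open. We expect the rescaled density of the values near $\frac13$ to converge to a solution of (6) with $M=\infty$, but we have not proved this. We also do not claim that the exponent $-\frac14$ in Theorem 2.2 is best possible.
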